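# The LASSO path in Cox's proportional hazards model has few knots under Gaussian and Gaussian-perturbed designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of following an $\ell_1$-penalized estimator along its solution path is governed by the number of knots, at which the selected model changes. We bound the expected number of knots for Cox's partial likelihood, with $n$ subjects and $p$ covariates.

For any bounded design perturbed by Gaussian noise of size $\sigma$, and any fixed censored outcomes without tied failures, the bound is $n^{5/2}/\sigma$ times a power of $\log(np/\gamma_0)$. Here $\gamma_0$ is the smallest penalty considered.

For Cox's model with independent standard Gaussian covariates, a bounded number of bounded effects and covariate-independent censoring, the bound is $n$ times logarithmic factors, down to penalties of order $n^{-1/2}$. This is sharp up to logarithms.

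We also show that the path is uniformly within $\varepsilon$ of a piecewise polynomial of degree $O(\log(1/\varepsilon))$. The expected number of pieces is polynomially bounded and does not depend on $\varepsilon$.

*Some key words:* DANTZIG SELECTOR; HOMOTOPY; LASSO; PROPORTIONAL HAZARDS MODEL; RICE FORMULA; SMOOTHED ANALYSIS.

## 1 Introduction

A sparse regression of survival times on many covariates is seldom fitted for a single value of its tuning parameter. The whole solution path is needed, both for tuning and to see the order in which the covariates are selected. An exact path algorithm must stop whenever a variable enters or leaves the model, so it can be fast only if such knots are few.

For least squares, the LASSO path is piecewise linear and can be followed by homotopy (Osborne et al. (2000); Efron et al. (2004)). Experience and heuristic arguments suggest a number of pieces roughly linear in the sample size (Rosset and Zhu (2007)). The worst case, however, has $(3^p+1)/2$ pieces (Mairal and Yu (2012)). Adapting the smoothed analysis of Spielman and Teng (2004), Li and Singer (2018) proved a polynomial bound of high degree for least squares with a randomly perturbed design and $p\le n$.

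The LASSO was brought to Cox's model by Tibshirani (1997), and its estimation error is well understood (Huang et al. (2013)). Its path is curved. Park and Hastie (2007) follow it by a predictor-corrector scheme and Wu (2012) by differential equations, but we know of no polynomial bound on the number of pieces. Grid methods have guarantees, at the price of a number of fits that grows as a power of the inverse accuracy (Ndiaye et al. (2019)).

Antoniadis, Fryzlewicz and Letué (2010) extended the Dantzig selector of Candès and Tao (2007) to Cox's model. They ended by asking whether its entire path can be computed quickly, and observed that the same question was unresolved for penalized non-quadratic losses. We address the penalized problem, whose solutions all satisfy the constraint of their selector. We do not treat the exact minimizer of their nonconvex program.

Under Gaussian perturbation of any bounded design, the expected number of knots turns out to be polynomial in $n$ and only polylogarithmic in $p$ and in the range of penalties. For a standard Gaussian design and a sparse signal, it is nearly linear in $n$ for penalties down to order $n^{-1/2}$. Neither result needs a lower bound on the information matrix.

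Section 2 gives the notation and assumptions. Section 3 explains the method for least squares, states the main theorems and describes a path algorithm. Section 4 records what remains open, and the proofs are in Section 5.

## 2 Notation and preliminaries

Subject $i$ has survival time $T_i$ and censoring time $U_i$. The outcomes are $\tilde T_i=\min(T_i,U_i)$ and the failure indicators $D_i$, and we assume that no two failures are tied. The $n\times p$ design $Z$, with $n,p\ge2$, has rows $z_i^T$ and columns $Z_j$.

With risk sets $R_i=\{l:\tilde T_l\ge\tilde T_i\}$, the negative log partial likelihood of a linear predictor $\eta\in\mathbb R^n$ is
$$f(\eta)=\sum_{i:D_i=1}\Big\{\log\sum_{l\in R_i}e^{\eta_l}-\eta_i\Big\}.$$
Write $r=-\nabla f$ for the vector of martingale residuals and $H=\nabla^2f$. The LASSO path is
$$\hat\beta(\gamma)=\arg\min_\beta\{f(Z\beta)/n+\gamma\|\beta\|_1\},\qquad\gamma>0.\tag{1}$$

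Throughout, $\lambda=n\gamma$, and $r$ and $H$ are evaluated at $Z\hat\beta(\gamma)$ unless an argument is shown. If $A$ is the support of the solution and $s$ its sign vector on $A$, the optimality conditions are
$$Z_A^Tr=\lambda s,\qquad\|Z^Tr\|_\infty\le\lambda.\tag{2}$$
The inequality in (2) is the constraint of the Survival Dantzig Selector with the same $\gamma$.

A *knot* is a value of $\gamma$ at which the sign vector is not locally constant. For $0<\gamma_0\le1$, let $\mathcal K$ be the number of knots in $(\gamma_0,\infty)$, and put
$$L=\log(np/\gamma_0).$$

We make two assumptions.

**(A1)** $Z=\bar Z+\sigma G$, where $\bar Z$ is deterministic with $|\bar Z_{ij}|\le1$, $0<\sigma\le1$, and $G$ has independent $N(0,1)$ entries.

**(A2)** One of the following holds.

- The outcomes are fixed arbitrarily before $G$ is drawn. In this case we set $\beta_0=0$.
- Given $Z$, the $T_i$ are independent with hazards $\alpha_0(\cdot)\exp(z_i^T\beta_0)$, and the vector of censoring times is independent of $(Z,T)$.

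Let $S$ be the number of nonzero entries of $\beta_0$, and let $m=\max_j\|\bar Z_j\|\le\sqrt n$. A column with $\beta_{0j}=0$ is called *null*. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. For a random variable $V$ we write $|V|_q=(\mathbb E|V|^q)^{1/q}$.

## 3 Solution paths for Cox's regression model

Our starting point is that the knots of a variable can be read off a path that does not involve it. Let $r^{(j)}$ be the residual vector of the *$j$th reduced path*, which solves (1) with column $j$ deleted.

**Lemma 3.1** *Under (A1) and (A2), the following holds almost surely. The path is unique and continuous, and $\mathcal K<\infty$. Between knots it is analytic, the matrix $M=(Z_A^THZ_A)^{-1}$ exists, and $d\hat\beta_A/d\lambda=-Ms$. At each knot exactly one variable enters or leaves. The knots of variable $j$ are the roots of*
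$$|Z_j^Tr^{(j)}(\gamma)|=n\gamma.\tag{3}$$

Thus we must count the intersections of two random hyperplanes with the curve $r^{(j)}/\lambda$. Rice's formula expresses the expected count through the speed of this curve.

Bounding pivots through a length is familiar from the simplex method (Kelner and Spielman (2006)). The Kac–Rice formula was applied to the first knot of a path, for testing purposes, by Taylor et al. (2016).

### 3.1 Solution paths for linear regression

For least squares the relative speed of the residual vector is at most one. This gives the following by-product.

**Proposition 3.1** *Let $f(\eta)=\|Y-\eta\|^2/2$ with $Y$ fixed, and assume (A1). The expected number of knots in $(\gamma_0,\gamma_1)$ is at most*
$$C(1+m/\sigma)\min(n,p)\,\log p\,\log(\gamma_1/\gamma_0).$$

### 3.2 The survival path

Cox's Hessian can be arbitrarily ill-conditioned, so we bound the speed only on average along the path. Use the time $t=-\log\gamma$. Integrals with respect to $t$ run over $\gamma>\gamma_0$ unless stated otherwise. Define
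$$y=HZ_AMZ_A^Tr,\qquad\mathcal E=r^TZ_AMZ_A^Tr,\qquad v=\|y\|/\|r\|,\tag{4}$$
all three being zero when $A$ is empty. Between knots, $dr/dt=-y$ and $df/dt=-\mathcal E$.

**Lemma 3.2** *Under (A1) and (A2), the full path and each reduced path have the following properties.*

*(a) $\|r\|_1\le2n$ and $\int\mathcal E\,dt\le f(0)\le n\log n$.*

*(b) There are weights $\mu_i\ge0$, depending only on the outcomes and the linear predictor, such that $\sum_i\mu_i\le n$ and $y_i=\mu_i^{1/2}x_i$ for some $x$ with $\|x\|^2\le\mathcal E$.*

*(c) $\mathbb E\int v^2dt\le Cn^2L^2$.*

Our first theorem allows any $\bar Z$, including one with identical columns.

**Theorem 3.1** *Under (A1) and (A2),*
$$\mathbb E\mathcal K\le Cn^2\big\{(1+m/\sigma)L^4+(S/\sigma+\|\beta_0\|_1)L^2\big\}.$$
*In particular, for arbitrary fixed outcomes, $\mathbb E\mathcal K\le Cn^{5/2}L^4/\sigma$.*

The bound remains polynomial when $p$ and $1/\gamma_0$ are exponential in $n$. It applies even if the partial likelihood has no maximizer and the path diverges as $\gamma\to0$.

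**Theorem 3.2** *Assume (A2), and let $Z$ have independent $N(0,1)$ entries.*

*(a) We have*
$$\mathbb E\mathcal K\le C\big\{L^4+(S+\|\beta_0\|_1)L\big\}\frac{\sqrt n}{\gamma_0}.$$

*(b) Suppose that Cox's model holds with $\beta_0=0$, that every subject is observed to fail, and that $n\le p\le e^{cn}$. For $\gamma_0=1/(50\sqrt n)$, we have $\mathbb E\mathcal K\ge cn/L$.*

Consider the regime of Antoniadis et al. (2010), with $p$ polynomial in $n$ and a fixed sparse signal. Their tuning parameter is of order $(\log p/n)^{1/2}$. Part (a) gives $O(n\log^4n)$ expected knots down to any fixed multiple of $n^{-1/2}$. Part (b) shows that the power of $n$ cannot be lowered.

**Remark 3.1** A few subjects may have very large fitted cumulative hazards $\mu_i$, and their residuals could move fast enough to create many knots. The proof of (a) excludes this. The velocity of $r/\lambda$ is orthogonal to the selected columns, and these columns retain enough randomness after selection to prevent it from concentrating on a few coordinates. This is the phenomenon behind the theorem of Kashin (1977).

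**Remark 3.2** Theorems 3.1 and 3.2(a) also hold for logistic regression with fixed labels. In that case their proofs use the loss only through Lemmas 3.1 and 3.2. The first lemma is unchanged, and the proof of the second applies with $\mu_i=|r_i|$, $Q=\|r\|_1$ and binary entropies.

### 3.3 An algorithm for computing the path

A bound on the knots is useful only if the pieces between them are easy to describe. Let $b=\max(1,\max_{ij}|Z_{ij}|)$, and consider the following homotopy.

1. Start from $\beta=0$ and $\lambda=\|Z^Tr(0)\|_\infty$. Let $A$ contain the variable attaining the maximum, with the sign $s$ of its score.
2. Compute $\varrho=\{40b\,(n\|M\|\,s^TMs)^{1/2}\}^{-1}$. Expand the solution of $Z_A^Tr=\lambda s$ as a power series about the current $\lambda$.
3. Decrease $\lambda$ by $\varrho/2$. Stop earlier, and update $(A,s)$, if an active coefficient vanishes or an inactive $|Z_j^Tr|$ reaches $\lambda$.
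4. Repeat steps 2 and 3 until $\lambda$ reaches $n\gamma_0$.

**Theorem 3.3** *Under (A1) and (A2), the algorithm almost surely follows the path. On every step and for every $d$, the series truncated at degree $d$ is within $2^{-d}$ of $\hat\beta$ in $\ell_1$ norm. The expected number of steps is at most*
$$\mathbb E\mathcal K+C(\sigma^{-1}+\|\beta_0\|_\infty)^{1/2}\,n^{3/4}L^2/\gamma_0.$$

Higher accuracy therefore raises the degree logarithmically and leaves the number of pieces unchanged. The theorem counts the steps of the exact homotopy. It does not analyse rounding errors in locating the knots.

## 4 Conclusions

For Gaussian and Gaussian-perturbed designs, the curvature of Cox's partial likelihood does not prevent its LASSO path from having a short description, even when $p$ is far larger than $n$.

Three questions remain open. We do not know whether the nearly linear bound extends to correlated designs and to penalties far below $n^{-1/2}$. Censoring that depends on $G$ is not covered. Nor is the path of the nonconvex Survival Dantzig Selector itself.

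## 5 Appendix: Proofs

In Cox's model, generate $T_i$ as the first time at which the integrated baseline hazard reaches $\tau_i=\epsilon_i\exp(-z_i^T\beta_0)$. Here the $\epsilon_i$ are independent standard exponentials, independent of $Z$ and $U$.

Let $\mathcal F_j$ be generated by the $\tau_i$, the $U_i$ and the columns other than $j$. For fixed outcomes, use only those columns. The $j$th reduced path is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the column $Z_j$ has density
$$\rho_j(x)\propto\exp\Big\{-\frac{\|x-\bar Z_j\|^2}{2\sigma^2}+\sum_i(\beta_{0j}x_i-c_ie^{\beta_{0j}x_i})\Big\},$$
with $\mathcal F_j$-measurable $c_i>0$. Hence
$$\nabla\log\rho_j(Z_j)=-G_j/\sigma+\beta_{0j}(\mathbf 1-\epsilon).\tag{5}$$
Put
$$\chi_j=n+1+Z_j^T\nabla\log\rho_j(Z_j)=n+1-\|G_j\|^2-\bar Z_j^TG_j/\sigma+\beta_{0j}Z_j^T(\mathbf 1-\epsilon).$$
Variance calculations and the Gaussian and Bernstein tail bounds give
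$$|\chi_j|_2\le C\sqrt n\,(\sigma^{-1}+|\beta_{0j}|),\qquad\mathbb E\max_j|\chi_j|\le C\sqrt n\,L(\sigma^{-1}+\|\beta_0\|_\infty).\tag{6}$$

When $r\neq0$, write
$$u=r/\|r\|,\qquad a=\lambda/\|r\|,\qquad P=I-uu^T.$$
Points where a reduced residual vanishes give no root of (3) and are ignored.

**Proof of Lemma 3.1.** Let $V$ be the orthogonal complement of the vectors that are constant on the largest risk set of a failure, and let $n_0=\dim V$. Then $f$ depends only on the projection of $\eta$ onto $V$, the Hessian is positive definite on $V$, and $r\in V$.

There are finitely many possible $V$, and $Z$ has a density. So, almost surely, the projections of any $n_0$ or fewer columns onto $V$ are linearly independent, and no $\theta\in V$ has $|Z_j^T\theta|=1$ for $n_0+1$ indices.

All minimizers share the same $r$, and $\{j:|Z_j^Tr|=\lambda\}$ has at most $n_0$ elements. As in Tibshirani (2013), this gives uniqueness. It also makes $Z_A^THZ_A$ invertible for every subset $A$ of that set. Uniqueness and the bound $\|\hat\beta\|_1\le f(0)/\lambda$ give continuity.

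Near any $\lambda_1>0$, the path lies on finitely many analytic branches, obtained by applying the implicit function theorem to the equations in (2). Distinct branches meet only at isolated points. On each side of $\lambda_1$, the path therefore locally follows one branch with constant signs. It vanishes for large $\lambda$, so $\mathcal K<\infty$. Differentiating (2) gives the stated derivative.

By (2) and uniqueness, $\hat\beta_j=0$ if and only if $|Z_j^Tr^{(j)}|\le\lambda$, and then the full and reduced solutions agree. Call a root of (3) a *contact* of variable $j$. Every knot is a contact.

For the converse, use induction on the number of columns. The contacts on the $j$th reduced path are its knots, which form a countable $\mathcal F_j$-measurable set. Since $Z_j$ has a conditional density, almost surely no root of (3) lies in this set. Each contact thus involves one variable and occurs where $r^{(j)}$ is smooth. Apply Sard's theorem to the projection of $\{(t,x):x^Tr^{(j)}=\pm\lambda\}$ onto $x$. It shows that all roots are almost surely simple, so the variable does enter or leave. ∎

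The same argument shows that a fixed $\gamma$ is almost surely not a contact. Let $\mathcal K_j$ count the knots of variable $j$ above $\gamma_0$, and let $\phi$ be the standard normal density.

**Lemma 5.1** *With all path quantities taken from the $j$th reduced path,*
$$\mathbb E(\mathcal K_j\mid\mathcal F_j)=\int I_j\,dt,\qquad I_j=\frac1{\|r\|}\int_{|u^Tx|=a}|x^T(r-y)|\,\rho_j(x)\,d\mathcal H^{n-1}(x).$$
*If $j$ is null, put $x_\pm=(a\mp u^T\bar Z_j)/\sigma$ and $\psi_j=\sum_\pm(1+|x_\pm|)\phi(x_\pm)$. Then*
$$I_j\le\sum_\pm\frac{\phi(x_\pm)}{\sigma\|r\|}\big\{a|u^T(r-y)|+(m+\sigma)\|Py\|\big\}\le\Big(1+\frac{2m}\sigma\Big)(1+v)\psi_j.\tag{7}$$

*Proof.* The curve $\theta=r/\lambda$ has velocity $(r-y)/\lambda$. The first identity is Rice's formula for the roots of $Z_j^T\theta=\pm1$ (Azaïs and Wschebor (2009)). Equivalently, it is the area formula for the projection used above.

For a null column, $PZ_j$ is independent of $u^TZ_j$, which gives the first inequality in (7). The second uses $a\le m+\sigma|x_\pm|$ and $\|r-y\|\le(1+v)\|r\|$. ∎

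For a deterministic vector $r$ and a null column $j$, let $\pi_j(r)=\mathbb P(|Z_j^Tr|>\lambda)$. This is the standard normal probability outside $[-x_-,x_+]$, an interval of length $2a/\sigma$.

Each unit interval with an endpoint at $x$ has normal probability at least $c\phi(x)/(1+|x|)$. Also $(1+|x|)\phi(x)\le C/p$ when $|x|>2\sqrt{\log p}$. It follows that
$$\psi_j\le C\pi_j\log p+C/p,\qquad\psi_j\le CL\,\pi_j(1-\pi_j)+C/p+C\,\mathbf I[a\le\sigma].\tag{8}$$

**Proof of Proposition 3.1.** Lemmas 3.1 and 5.1 hold with $V=\mathbb R^n$ and $H=I$. Here $y$ is an orthogonal projection of $r$, so $v\le1$. Moreover,
$$\sum_j\mathbb E\pi_j(r^{(j)})=\mathbb E|A|\le\min(n,p).$$
Combine (7) with the first inequality in (8), and integrate over $t$. ∎

**Proof of Lemma 3.2.** Relabel the subjects so that $R_i=\{i,\dots,n\}$ for each failure $i$. For such $i$, let $w_i$ be the probability vector with $w_{il}\propto e^{\eta_l}\mathbf I[l\ge i]$. Sums over $i$ in this proof run over the failures.

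With $\mu=\sum_iw_i$, we have
$$r=D-\mu,\qquad x^THx=\sum_i\operatorname{Var}_{w_i}(x)\le\sum_l\mu_lx_l^2.$$
Part (a) follows, since $f\ge0$ and $df/dt=-\mathcal E$. By Cauchy–Schwarz, $(x^Ty)^2\le\mathcal E\,x^THx$ for every $x$, which gives (b).

For (c), define
$$q_h=\sum_{l\le h}r_l=\sum_{i\le h<l}w_{il}\le\sqrt n\,\|r\|,\qquad Q=\sum_i(1-w_{ii}).\tag{9}$$
Then $\|r\|_1/2\le Q\le f$ and $Q\le\sum_hq_h\le n^{3/2}\|r\|$. Also
$$x^THx\le\sum_i\sum_{l>i}w_{il}(x_l-x_i)^2\le2\sum_l(q_{l-1}+q_l)x_l^2,$$
so $\|H\|\le4\sqrt n\|r\|$.

On the path, $r^T\eta=\lambda\|\hat\beta\|_1\ge0$. Writing $\operatorname{Ent}$ for Shannon entropy, we get
$$f\le f+r^T\eta=\sum_i\operatorname{Ent}(w_i)\le Q\log(en^2/Q).\tag{10}$$
The last step uses $\operatorname{Ent}(w_i)\le(1-w_{ii})\log\{en/(1-w_{ii})\}$ and concavity. When $Q<1/2$, we use instead $f=-\sum_i\log w_{ii}\le2Q$. In both cases $f\le CLQ\le CLn^{3/2}\|r\|$. Hence
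$$v^2\le\frac{\|H\|\,\mathcal E}{\|r\|^2}\le Cn^2L\,\frac{\mathcal E}f=-Cn^2L\,\frac{d\log f}{dt}.$$

If $\hat\beta(\gamma_0)=0$, the integral of $v^2$ is zero. Otherwise $f\ge\|r\|_1/2\ge n\gamma_0/(2b)$ at $\gamma_0$. Thus
$$\int v^2dt\le Cn^2L\log(1+2b\log n/\gamma_0).$$
Jensen's inequality and $|b|_2\le C\sqrt L$ give (c). ∎

The next lemma uses the sample compression argument of learning theory (Floyd and Warmuth (1995)).

**Lemma 5.2** *Fix $\gamma$, and consider the full path or a reduced path. Let $k$ be the number of active null columns, and let $N$ be the sum of $\pi_j(r)$ over its inactive null columns. For $x\ge0$,*
$$\mathbb P\{N>(k+1)(\log(2p)+x)\}\le e^{-x}.$$
*Consequently $|N/(k+1)|_8\le CL$ and $|N|_2\le CnL$.*

*Proof.* Condition on the outcomes and the non-null columns. For a set $B$ of null columns, let $r_B$ be the residual obtained after deleting all other null columns.

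If $B$ is the active null set, then $r=r_B$ and every deleted column satisfies $|Z_j^Tr_B|\le\lambda$. Given $Z_B$, the latter event has probability at most $\exp\{-\sum_{j\notin B}\pi_j(r_B)\}$. A union bound over $B$ gives $\sum_kp^k(2p)^{-k-1}e^{-x}\le e^{-x}$. ∎

**Lemma 5.3** *For every $j$,*
$$\mathbb E\mathcal K_j\le C(\sigma^{-1}+|\beta_{0j}|)\min\{L\sqrt n/\gamma_0,\ n^2L^2\}.$$

*Proof.* Apply the divergence theorem on the slab $|u^Tx|\le a$ to the field $x\,|x^T(r-y)|\rho_j(x)$, which is locally Lipschitz and has Gaussian decay. The normal component of $x$ on the boundary is $a$, and $a\|r\|=\lambda$. Therefore
$$I_j\le\lambda^{-1}\,\mathbb E\{|\chi_j|\,|Z_j^T(r-y)|\mid\mathcal F_j\}.$$
By Lemma 3.2, $\|r-y\|_1\le2n+\sqrt{n\mathcal E}$, and so $\int\lambda^{-1}\|r-y\|_1dt\le C\sqrt L/\gamma_0$. The first bound now follows from (6) and $|b|_2\le C\sqrt L$.

For the second, integrate the derivative of $|x^T(r-y)|\rho_j(x)$ in the direction $u$ over the two half-spaces outside the slab. This gives
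$$I_j\le(1+v)\,\mathbb E\{1+\|Z_j\|\,\|\nabla\log\rho_j(Z_j)\|\mid\mathcal F_j\}.$$
By (5), the conditional expectation has $|\cdot|_2$ norm at most $Cn(\sigma^{-1}+|\beta_{0j}|)$. By Lemma 3.2(c), the integral of $1+v$ over $\gamma_0<\gamma\le1$ has $|\cdot|_2$ norm at most $CnL^{3/2}$. The knots above $1$ are covered by the first bound with $\gamma_0=1$. ∎

**Proof of Theorem 3.1.** Lemma 5.3 accounts for the non-null columns. Let $p'=p-S$, which we may assume is positive. Denote by $v_j$ and $a_j$ the values of $v$ and $a$ on the $j$th reduced path. By (7), it suffices to show that
$$\int\sum_{j\text{ null}}\mathbb E\{(1+v_j)\psi_j\}\,dt\le Cn^2L^4.\tag{11}$$

Fix $\gamma$ and use the second inequality in (8). Given $\mathcal F_j$, variable $j$ is inactive with probability $1-\pi_j(r^{(j)})$, and in that event $r^{(j)}=r$ and $v_j=v$. With $v$ and $N$ taken from the full path, we obtain
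$$\sum_{j\text{ null}}\mathbb E\{(1+v_j)\pi_j(1-\pi_j)\}=\mathbb E\{(1+v)N\}\le CnL(1+|v|_2).$$

If $a_j\le\sigma$, then $\pi_l(r^{(j)})\ge\mathbb P(|N(0,1)|>1)>0.3$ for every null $l$. Hence $p'\,\mathbf I[a_j\le\sigma]\le n+1+4N_j$, where $N_j$ is the sum in Lemma 5.2 for the $j$th reduced path. So this indicator has $|\cdot|_2$ norm at most $CnL/p'$.

The integrand in (11) is therefore at most
$$CnL^2\Big(1+|v|_2+\frac1{p'}\sum_{j\text{ null}}|v_j|_2\Big).$$
The range $\gamma_0<\gamma\le4p$ has length at most $2L$ in $t$. By Cauchy–Schwarz and Lemma 3.2(c), it contributes at most $Cn^2L^{7/2}$.

For $\gamma>4p$, the bound $\|r\|_1\le2n$ gives $x_\pm\ge\gamma/4$. Thus $p\psi_j\le C\gamma e^{-\gamma^2/64}$, and by the same two tools this range contributes at most $CnL$. This proves (11). ∎

We now turn to the standard Gaussian design. Let $\kappa\ge1$ be the least number such that every submatrix of $Z$ with at most $h$ rows and at most $h$ columns has norm at most $\kappa\sqrt h$, for every $h$. Each such norm exceeds $(2+x)\sqrt h$ with probability at most $e^{-hx^2/2}$. A union bound gives $|\kappa^2|_8\le CL$.

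**Lemma 5.4** *Under the assumptions of Theorem 3.2(a), fix $\gamma$ and consider a reduced path with $k$ active null columns. Put*
$$\Xi=\frac{\sqrt{k+1}\,\|Py\|}{\kappa\sqrt{n\mathcal E}},$$
*with $\Xi=0$ if $A$ is empty. Then $|\Xi|_4\le C$.*

*Proof.* Replace the penalty by $\lambda\sum_j\omega_j|\beta_j|$, where $\omega_j=1+\delta\zeta_j$ and the $\zeta_j$ are independent uniform variables on $[0,1]$. Define $y$, $\mathcal E$ and $\Xi$ by the same formulas. Almost surely $\gamma$ is not a contact, so the signed support is unchanged for small $\delta$, and $\Xi$ converges as $\delta\to0$. By Fatou's lemma, it is enough to prove the bound uniformly in $\delta>0$.

Lemma 3.2(b) gives $\|y\|^2\le n\mathcal E$, so we need only consider $k\ge32$. Let $B$ be the active null set and $X=Z_B$.

*A deterministic bound.* Let $h=\lfloor k/4\rfloor$, and let $J$ index the $h$ largest $\mu_i$. Write $y=y_J+y_{J^c}$.

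The vector $(h/n)\mu\mathbf I_{J^c}$ has entries in $[0,1]$ and sum at most $h$. It is thus a convex combination of indicators of sets of size at most $h$. Lemma 3.2(b) then gives
$$\|y_{J^c}\|^2\le n\mathcal E/h,\qquad\|X^Ty_{J^c}\|^2\le\kappa^2k\,n\mathcal E/h.$$

Let $\Pi$ project $\mathbb R^k$ onto the orthogonal complement of $\hat\beta_B$ and $X^Tr$. Since $X^Ty=X^Tr$, we have $\Pi X^Ty=0$ and $\Pi X^Tu=0$. Hence
$$\Pi X^TPy_J=-\Pi X^Ty_{J^c}.$$

Let $Y$ be the matrix, in orthonormal bases, of $\Pi X^T$ as a map from $P\mathbb R^J$ to the range of $\Pi$. It has at least $k-2$ rows and at most $k/4$ columns. If $s_{\min}$ is its least singular value, the last two displays yield
$$\Xi\le C(1+\sqrt k/s_{\min}).\tag{12}$$

*The law of $Y$ after selection.* Condition on the outcomes and the non-null columns, and fix the signed support $(A,s)$. We change variables through the optimality conditions, a device related to that of Zhou (2014).

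For almost every $Z$, the map $\beta_A\mapsto\omega_A=\lambda^{-1}\operatorname{diag}(s)Z_A^Tr(Z_A\beta_A)$ is injective. Its absolute Jacobian is $\lambda^{-|A|}\det(Z_A^THZ_A)$. On the event that $(A,s)$ is selected, the joint density of the null columns, $\hat\beta_A$ and $\omega_{A^c}$ is therefore a product of three factors:

- the Gaussian density of the null columns;
- the determinant $\det(Z_A^THZ_A)$;
- a factor that depends on $X$ only through $X\hat\beta_B$ and $X^Tr$.

Condition further on $\hat\beta_A$, $\omega_{A^c}$, the columns outside $B$, and $X\hat\beta_B$. This fixes $r$, $H$, $\mu$ and $J$. Then condition on $X^Tr$, which fixes $\Pi$.

What remains of $X$ is its block from $\hat\beta_B^\perp$ to $u^\perp$. The conditional law of this block is the standard Gaussian law reweighted by the determinant, which is a nonnegative polynomial $\mathcal D$ of degree at most $2k$. Write $\mathbb E_0$ for expectation without the reweighting. Under $\mathbb E_0$, the matrix $Y$ is standard Gaussian.

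*Removing the reweighting.* Gaussian hypercontractivity states that $|F|_4\le3^{d/2}|F|_2$ for a polynomial $F$ of degree $d$ (Janson (1997), Chapter 5). With Hölder's inequality, it gives
$$(\mathbb E_0\mathcal D^2)^{1/2}\le9^k\,\mathbb E_0\mathcal D.$$

Let $g$ be an independent standard Gaussian vector. Under $\mathbb E_0$, the variable $g^T(Y^TY)^{-1}g$ is the ratio of $\|g\|^2$ to an independent chi-square variable with at least $k/2$ degrees of freedom. With $\nu=k/8\ge4$, its $\nu$th moment is thus at most $C^\nu$.

On the other hand, this variable is at least $g_*^2/s_{\min}^2$, where $g_*$ is the component of $g$ along the least singular direction of $Y$. The variable $g_*$ is standard normal and independent of $Y$, and $\mathbb Eg_*^{2\nu}\ge(ck)^\nu$. Hence $\mathbb E_0(k/s_{\min}^2)^\nu\le C^\nu$.

Jensen's inequality under the reweighted law, followed by Cauchy–Schwarz, gives
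$$\frac{\mathbb E_0\{\mathcal D\,(k/s_{\min}^2)^2\}}{\mathbb E_0\mathcal D}\le\big(9^kC^{\nu/2}\big)^{4/\nu}=9^{32}C^2.$$
Together with (12), this proves the lemma. ∎

**Proof of Theorem 3.2(a).** Lemma 5.3 again handles the non-null columns. The $p'$ null columns are exchangeable, so fix one of them, $j$, and work on its reduced path. By (7),
$$I_j\le\frac{2a\phi(a)}\lambda\big\{a|u^T(r-y)|+\|Py\|\big\}.$$

If $k=0$, the term in braces is at most $\lambda+(1+a)\sqrt{n\mathcal E}$.

If $k\ge1$, then $X^T(r-y)=0$ and $X^Tu=as_B$. Therefore
$$a|u^T(r-y)|\sqrt k=\|X^TPy\|\le\kappa\sqrt n\,\|Py\|,$$
and the term in braces is at most $3\kappa^2\Xi\,n\sqrt{\mathcal E}/(k+1)$.

In both cases,
$$p'I_j\le2W\big\{1+3\kappa^2(1+\Xi)\sqrt{\mathcal E}/\gamma\big\},\qquad W=\frac{p'(1+a)^2\phi(a)}{k+1}.$$

Let $\pi=\mathbb P(|N(0,1)|>a)$, with $a$ held fixed. Then $(1+a)^2\phi(a)\le CL^{3/2}\pi+C/p$ and $p'\pi\le k+1+N$. Lemma 5.2 gives $|W|_8\le CL^{5/2}$. Since $a\ge\gamma/2$, the range $\gamma>4p$ contributes at most $C$ to $\int\mathbb EW\,dt$. The whole integral is therefore at most $CL^{7/2}$.

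By Hölder's inequality and Lemma 5.4, $|W\kappa^2(1+\Xi)|_2\le CL^{7/2}$. Cauchy–Schwarz and Lemma 3.2(a) now give
$$p'\,\mathbb E\mathcal K_j\le CL^{7/2}\Big\{1+\Big(\int\gamma^{-2}dt\Big)^{1/2}\Big(\mathbb E\int\mathcal E\,dt\Big)^{1/2}\Big\}\le CL^4\frac{\sqrt n}{\gamma_0}.\qquad∎$$

**Proof of Theorem 3.2(b).** Let $k$ be the size of the support at $\gamma_0$. By Lemma 3.1, $\mathcal K\ge k$. Put $k_0=\lfloor c_1n/L\rfloor$ for a small absolute constant $c_1$. If the constant in $n\le p\le e^{cn}$ is small enough, then $n$ is large and $k_0\ge1$.

Suppose that $k\le k_0$ and that the bound of Lemma 5.2 holds with $x=2$. Then $(p-k)\pi\le3L(k+1)$, so $\pi<0.3$ and $a>1$. Hence $\|r\|\le\sqrt n/50$.

Let $g_i=\sum_lw_{il}(l-i)$. By (9), $\sum_ig_i=\sum_hq_h\le n^2/50$. A law on the nonnegative integers with mean $g_i$ has entropy at most $\log\{e(1+g_i)\}$. By (10) and concavity, for large $n$,
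$$f(Z\hat\beta)\le n\log\{e(1+n/50)\}\le\log n!-n=f(0)-n.\tag{13}$$

We show that (13) is unlikely. Given $Z$, the order of the failures is uniform. For fixed $\beta$, the values of $e^{-f(Z\beta)}$ sum to one over all orders. Markov's inequality therefore gives
$$\mathbb P\{f(Z\beta)\le f(0)-n/2\mid Z\}\le e^{-n/2}.$$

The map $\beta\mapsto f(Z\beta)$ is $2nb$-Lipschitz in $\ell_1$ norm. On the event $b\le np$, the $k_0$-sparse vectors with $\|\beta\|_1\le\log n/\gamma_0$ have a $1/(4b)$-net of size at most $e^{Ck_0L}\le e^{n/4}$. It follows that
$$\mathbb P(k\le k_0)\le e^{-2}+\mathbb P(b>np)+e^{-n/4}\le1/2,$$
and so $\mathbb E\mathcal K\ge c_1n/(2L)$. ∎

**Proof of Theorem 3.3.** By Lemma 3.1, the updates in step 3 are correct. We first justify the step length, using a complex version of the Hessian comparison in Lemma 3.2 of Huang et al. (2013).

The Hessian is a sum of terms $w_{il}w_{il'}(\mathbf e_l-\mathbf e_{l'})(\mathbf e_l-\mathbf e_{l'})^T$ over $l<l'$, where the $\mathbf e_l$ are coordinate vectors. A complex perturbation of $\eta$ of supremum norm at most $1/20$ multiplies each coefficient by a number within $1/2$ of one.

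At the current point $(\lambda_1,\eta)$, consider the map
$$x\mapsto x+M^{1/2}\{Z_A^Tr(\eta+Z_AM^{1/2}x)-\lambda s\}$$
on the complex ball $\|x\|\le\{20b\sqrt{n\|M\|}\}^{-1}$. On this ball $\|M^{1/2}x\|_1\le1/(20b)$, so the derivative of the map has norm at most $1/2$. Its value at zero is $(\lambda_1-\lambda)M^{1/2}s$. For $|\lambda-\lambda_1|\le\varrho$, it is therefore a contraction of the ball into itself.

The fixed point is holomorphic in $\lambda$. It extends the current piece of the path and stays within $1/20$ of the current coefficient vector in $\ell_1$ norm. Cauchy's estimates give the truncation error $2^{-d}$ on $|\lambda-\lambda_1|\le\varrho/2$.

Along a step, $M$ is at least $2/3$ of its initial value. Each step of full length thus contributes at least $1/3$ to $\int d\lambda/\varrho$, taken over the nonzero part of the path. Since $\int s^TMs\,d\lambda=\|\hat\beta(\gamma_0)\|_1\le L/\gamma_0$, the number of such steps is at most
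$$120\,b\Big(\frac{nL}{\gamma_0}\int_{n\gamma_0}^\infty\operatorname{tr}M\,d\lambda\Big)^{1/2}.\tag{14}$$
There are at most $\mathcal K+1$ other steps.

To bound $\operatorname{tr}M$, fix $\lambda$ and write $Z_j=R\xi$ with $\|\xi\|=1$. Given $\mathcal F_j$ and $\xi$, the radius has density $g(R)\propto R^{n-1}\rho_j(R\xi)$, and $Rg'/g=\chi_j-2$.

The quantity $F(R)=R|\hat\beta_j|$ is the absolute coefficient of the column $\xi$ when that column has penalty $\lambda/R$. It is nondecreasing in $R$ and at most $Rf(0)/\lambda$. Differentiating (2) gives $F'=\lambda M_{jj}$ almost everywhere, with $M_{jj}=0$ for an inactive variable. Hence
$$\lambda\,\mathbb EM_{jj}\le\mathbb E\int g\,dF=-\mathbb E\int Fg'\,dR\le\mathbb E\{|\hat\beta_j|\,|\chi_j-2|\}.$$

Sum over $j$, and use (6) together with $\|\hat\beta\|_1\le nL/\lambda$. This gives
$$\mathbb E\int_{n\gamma_0}^\infty\operatorname{tr}M\,d\lambda\le C(\sigma^{-1}+\|\beta_0\|_\infty)\sqrt n\,L^2/\gamma_0.$$
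Cauchy–Schwarz in (14), with $|b|_2\le C\sqrt L$, completes the proof. ∎
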